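# BLOCK EVALUATIONS OF MATRIX SUPPORT FUNCTIONALS AND THE ORACLE COMPLEXITY OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** One evaluation of the gradient of the Burke–Hoheisel support functional solves $m$ quadratic programs in $\mathbb{R}^n$ that share their Hessian and their constraint matrix. It is shown that, for $m\le n$, a randomized method can maximize a linear function over the intersection of an unknown subspace with any known convex body having the origin in its interior, using an expected number of $\sqrt{n/m}$ evaluations. This bound suppresses logarithmic factors in the dimension, the accuracy and the asymmetry of the body. It also holds for minimizing any norm over an affine manifold. Only evaluations are counted, and the computations between them are unrestricted. Interior-point methods and direct elimination give $\min\{\sqrt n,n/m\}$. The proof rests on a covering theorem for log-concave measures. For $m=n^\alpha$ with $1/3<\alpha<1$, no deterministic method attains the new bound.

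*Key words and phrases.* Support function, matrix-fractional function, oracle complexity, entropic barrier, log-concave measure, sketching.

## 1 Introduction

Many algorithms for linearly constrained convex optimization touch the constraints only through quadratic programs

$$\min_{u\in\mathbb{R}^n}\ \tfrac12u^TVu-x^Tu\quad\text{s.t.}\quad Au=b. \tag{1}$$

Interior-point methods, reweighted least squares and projection methods are all of this kind. Burke and Hoheisel [6] showed that $m$ such problems with a common $V$ are encoded in the support functional $\sigma_{\mathcal D(A,B)}$ of the set

$$\mathcal D(A,B):=\left\{\left(Y,-\tfrac12YY^T\right)\ \middle|\ Y\in\mathbb{R}^{n\times m},\ AY=B\right\};$$

see also [5]. For $V\succ0$, the $i$th column of

$$Y(X,V):=\nabla_X\sigma_{\mathcal D(A,B)}(X,V) \tag{2}$$

solves (1) with $x$ and $b$ the $i$th columns of $X$ and $B$. They proposed this functional as a smooth tool for treating nonsmooth regularizers. We ask how often it has to be evaluated in order to solve a nonsmooth convex problem, and what is gained by having $m$ columns instead of one.

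By an *evaluation* we mean that a method chooses $X\in\mathbb{R}^{n\times m}$ and $V\succ0$ and receives the matrix (2). Thus an evaluation is one factorization followed by $m$ back-solves that can be done in parallel. The method has no other access to $A$ and $B$. As is usual in oracle complexity [18], all other computations are free. Our model problem, for which $B=0$, is

$$\max\ \{\langle c,x\rangle\mid x\in K,\ Ax=0\}. \tag{3}$$

Here $c\ne0$ is known, and $K\subset\mathbb{R}^n$ is a known convex body with $0\in\operatorname{int}K$ and $-K\subset\omega K$. An *$\varepsilon$-solution* is a feasible point whose value is within $\varepsilon\operatorname{osc}(c)$ of the optimum, where $\operatorname{osc}(c):=\max_K\langle c,\cdot\rangle-\min_K\langle c,\cdot\rangle$.

Two bounds are classical. The universal barrier of Nesterov and Nemirovskii [20] yields an $\varepsilon$-solution after $O(\sqrt n\log(n\omega/\varepsilon))$ evaluations, using a single column. Alternatively, $\lceil n/m\rceil$ evaluations reveal $\ker A$. We know of no better bound for general $K$. Our main result (Theorem 4.4) is that, for $1\le m\le n$, a randomized method finds an $\varepsilon$-solution after an expected number of

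$$C\sqrt{\frac nm}\ (\log 2n)^C\,\log\frac\omega\varepsilon \tag{4}$$

evaluations, where $C$ is a universal constant. For $m=n^\alpha$ with $0<\alpha<1$, this improves both classical bounds by a power of $n$, already for linear programs. For $m=\sqrt n$, the exponent drops from $1/2$ to $1/4$. The result is a bound on evaluations and not on running time.

Earlier improvements of the $\sqrt n$ bound require special structure. Lee and Sidford [15] replace $n$ by the rank of the constraints of a linear program; see [22] for a matrix analogue. For $\ell_1$ and $\ell_\infty$ regression at fixed accuracy, about $n^{1/3}$ solves suffice [7, 9, 11]. Parallel methods for general convex functions have been studied for a different oracle, which returns subgradients [4].

Two of our ideas come from work on sketching. Pilanci and Wainwright [21] match the size of a sketch to the Gaussian width of the relevant directions. Gao, Liu and Peng [12] use sketches to follow a batch of interior-point steps for network flows. In both cases the sketch makes the steps cheaper. Here it makes them longer, by a factor of $\sqrt m$.

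Section 2 collects the background. Section 3 contains the geometric part of the argument. It implies that a step of length $\sqrt m$ along a central path consists, up to logarithmic factors, of a well-conditioned Euclidean part and a part that can be described by $m$ bits. In Section 4 we show that Gaussian columns handle all candidates for the second part at once, and we deduce (4). Section 5 treats norm minimization and gives a lower bound for deterministic methods.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $|u|_V^2:=u^TVu$. For a subspace $L$, the orthogonal projections onto $L$ and $L^\perp$ are $\Pi_L$ and $\Pi_L^\perp$. The letter $C$ denotes a positive universal constant whose value may change from line to line. A quantity is *polylogarithmic* if it is at most $C(\log 2n)^C$. Throughout, $n\ge2$.

## 2 Preliminaries

### 2.1 Tools from probability

A *log-concave measure* is a probability measure with a log-concave density. It is *isotropic* if it has mean $0$ and covariance $I$. The following facts are standard [2, 16].

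- (L1) Marginals of a log-concave measure $\mu$ are log-concave, and $x\mapsto\mu(x+Q)$ is log-concave for convex $Q$.
- (L2) A convex set of measure greater than $1-1/e$ contains the mean.
- (L3) If $\xi$ is isotropic and log-concave and $|\theta|=1$, then $\mathsf E\exp(|\langle\theta,\xi\rangle|/C)\le2$ and $\mathsf E\max\{\langle\theta,\xi\rangle,0\}\ge1/C$.

The relative entropy $D(\nu\|\mu)$ does not increase on passing to marginals. It is at least $-2\log\int\sqrt{fg}$, where $f$ and $g$ are the two densities. Moreover,

$$\mathsf E_\nu\varphi\le D(\nu\|\mu)+\log\mathsf E_\mu e^\varphi,\qquad\text{and hence}\qquad \nu(S)\le\frac{D(\nu\|\mu)+1}{\log(1/\mu(S))}. \tag{5}$$

We use two deep results.

**Theorem 2.1.** *The following hold.*

*a) (Slicing theorem [14]) Every log-concave density $f$ on $\mathbb{R}^k$ with covariance $\Sigma$ satisfies $C^{-k}\le\|f\|_\infty\sqrt{\det\Sigma}\le C^k$.*

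*b) (Gaussian comparison) There is a polylogarithmic $\kappa_n\ge1$ with the following property. If $\xi\in\mathbb{R}^n$ is isotropic and log-concave, $g\in\mathbb{R}^n$ is standard Gaussian, and $T\subset\mathbb{R}^n$ is finite, then*

$$\kappa_n^{-1}\,\mathsf E\max_{t\in T}\langle t,g\rangle\ \le\ \mathsf E\max_{t\in T}\langle t,\xi\rangle\ \le\ \kappa_n\,\mathsf E\max_{t\in T}\langle t,g\rangle .$$

The upper estimate in b) is due to Eldan and Lehec [10], combined with [13]. The lower estimate is due to Bizeul and Klartag [1].

Recall from [23] that if $T$ has $N$ elements, then $\mathsf E\max_T\langle t,g\rangle\le\sqrt{2\log N}\max_T|t|$. If the elements are at mutual distance at least $R$, then Sudakov's inequality gives $\mathsf E\max_T\langle t,g\rangle\ge R\sqrt{\log N}/C$.

Finally, a *sketch of size $M$* is a matrix $\Gamma\in\mathbb{R}^{M\times n}$ with independent $N(0,1/M)$ entries. For fixed $p,q\in\mathbb{R}^n$ and $0<t<1$,

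$$\mathsf P\big(|\langle\Gamma p,\Gamma q\rangle-\langle p,q\rangle|>t|p||q|\big)\le4e^{-Mt^2/8}. \tag{6}$$

### 2.2 Tools from interior-point theory

Put $\Lambda(y):=\log\int_Ke^{\langle y,x\rangle}dx$, and let $\mu_y$ be the measure on $K$ with density $e^{\langle y,x\rangle-\Lambda(y)}$. It is log-concave, with mean $\nabla\Lambda(y)$ and covariance $\nabla^2\Lambda(y)$. The conjugate $F:=\Lambda^*$ is the *entropic barrier* of Bubeck and Eldan [3]. It is an $n$-self-concordant barrier for $K$ [8], and $\Lambda$ is self-concordant as well. The Fenchel gap is a relative entropy:

$$\Delta(x,y):=F(x)+\Lambda(y)-\langle x,y\rangle=D(\mu_{\nabla F(x)}\|\mu_y). \tag{7}$$

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2F(x)$, let $\|\cdot\|_x^*$ be its dual, and set

$$S(x,x'):=\langle\nabla F(x')-\nabla F(x),x'-x\rangle=\Delta(x,\nabla F(x'))+\Delta(x',\nabla F(x)).$$

We use the following standard properties [19, Ch. 5].

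- (B1) $\|\nabla F(x)\|_x^*\le\sqrt n$, and $\langle\nabla F(x),x'-x\rangle\le n$ for all $x'\in K$.
- (B2) $S(x,x')\ge t^2/(1+t)$, both for $t=\|x'-x\|_x$ and for $t=\|\nabla F(x')-\nabla F(x)\|_x^*$.
- (B3) With $t=\|x'-x\|_x$, we have $\Delta(x',\nabla F(x))\ge t-\log(1+t)$. If $t<1$, the norms at $x$ and $x'$ agree within the factor $1/(1-t)$.

For a subspace $L$ and $\theta\in\mathbb{R}^n$, let $x_L(\theta)$ be the minimizer of $F-\langle\theta,\cdot\rangle$ on $L$, and put $y_L(\theta):=\nabla F(x_L(\theta))$. Then

$$x_L(\theta)\in L,\qquad y_L(\theta)-\theta\in L^\perp. \tag{8}$$

## 3 Level sets of the log-Laplace transform

We first show that a change of measure with relative entropy $r$ distorts the covariance substantially in at most $r$ directions.

**Lemma 3.1.** *There is a universal constant $\beta\ge1$ with the following property. Let $\mu,\nu$ be log-concave measures with covariances $\Sigma_\mu,\Sigma_\nu$, and let $D(\nu\|\mu)\le r$. Then $\Sigma_\mu^{-1}\Sigma_\nu$ has at most $r$ eigenvalues above $\beta$ and at most $r$ eigenvalues below $1/\beta$.*

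*Proof.* Suppose there are $k\ge1$ eigenvalues of one of these two kinds. Then a linear map onto $\mathbb{R}^k$ sends the two measures, in some order, to log-concave densities $f,g$ with $\det\Sigma_g\ge\beta^k\det\Sigma_f$. Integrating the inequality $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$ and optimizing over $x_0$ gives $\int\sqrt f\le2^k\|f\|_\infty^{-1/2}$. By Theorem 2.1 a),

$$\int\sqrt{fg}\le2^k\big(\|g\|_\infty/\|f\|_\infty\big)^{1/2}\le C^k\beta^{-k/4}\le e^{-k/2}$$

if $\beta$ is large enough. Hence $r\ge-2\log\int\sqrt{fg}\ge k$. □

Now let $\mu$ be isotropic and log-concave with compact support, let $\xi\sim\mu$, and put $\Lambda_\mu(\theta):=\log\mathsf Ee^{\langle\theta,\xi\rangle}$. Define

$$\Theta_\mu(q):=\{\theta\mid\Lambda_\mu(\theta)\le q\},\qquad Z_\mu(q):=\{z\mid\Lambda_\mu^*(z)\le q\}.$$

Both functions are convex and vanish at the origin, so

$$\Theta_\mu(tq)\subset t\,\Theta_\mu(q),\qquad Z_\mu(tq)\subset t\,Z_\mu(q)\qquad(t\ge1). \tag{9}$$

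For the Gaussian measure, the corresponding sets are balls of radius $\sqrt{2q}$. In general they may contain vectors of length of order $q$. The next result limits how many essentially different long vectors there are. Related covering problems for centroid bodies are studied in [17].

**Theorem 3.2** (Covering theorem)**.** *Let $q\ge1$. Each of the sets $\Theta_\mu(q)$ and $Z_\mu(q)$ lies in the ball of radius $Cq$ about the origin. Each can be covered by $\exp(Cq\log2q)$ balls of radius $C\kappa_n\sqrt{q\log2q}$.*

*Proof.* We begin with $\Theta_\mu(q)$. For $\theta$ in this set, (L3) and Jensen's inequality give $|\theta|/C\le\log(1+e^q)$. Suppose that $T\subset\Theta_\mu(q)$ consists of $N=\lceil e^q\rceil$ points at mutual distance at least $R$. Then

$$\mathsf E\max_T\langle\theta,\xi\rangle\le\log\sum_{\theta\in T}\mathsf Ee^{\langle\theta,\xi\rangle}\le2\log N.$$

Theorem 2.1 b) and Sudakov's inequality yield $R\le C\kappa_n\sqrt q$. For larger $R$, a maximal $R$-separated subset therefore has fewer than $N$ points, and it provides the covering.

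Next, let $z\in Z_\mu(q)$. Then $z$ is the mean of an exponential tilt $\nu$ of $\mu$. This measure is log-concave, and $D(\nu\|\mu)=\Lambda_\mu^*(z)\le q$. By (5) and (L3),

$$\mathsf E_\nu|\langle\theta,\xi\rangle|\le Cq\qquad(|\theta|=1). \tag{10}$$

In particular, $|z|\le Cq$.

Set $N_0:=(C_0q^2)^q$ with a sufficiently large universal constant $C_0$, and put

$$p:=e^{-10(q+1)}/N_0,\qquad N:=\lfloor1/p\rfloor+1,\qquad R:=320\,\kappa_n\sqrt{\beta\log N}.$$

It suffices to show that $Z_\mu(q)$ does not contain points $z_1,\dots,z_N$ at mutual distance at least $R$. Suppose it does, and define

$$\|x\|_T:=\max_{i\ne j}\frac{\langle z_i-z_j,x\rangle}{|z_i-z_j|},\qquad Q:=\{x\mid\|x\|_T<R/2\}.$$

The seminorm $\|\cdot\|_T$ is dominated by $|\cdot|$, and the sets $z_i+Q$ are disjoint. We show that each of them has $\mu$-measure at least $p$, which contradicts $Np>1$.

Fix $z=z_i$ and its tilt $\nu$. Let $E$ be spanned by the eigenvectors of $\Sigma_\nu$ with eigenvalues above $\beta$. By Lemma 3.1, $\dim E\le q$. For $\xi\sim\nu$, write $\xi=z+s+\zeta$ with $s\in E$ and $\zeta\in E^\perp$. By (10), $\mathsf E|s|\le Cq^2$. The vector $\zeta$ is the image of an isotropic log-concave vector under a linear map of norm at most $\sqrt\beta$. Hence Theorem 2.1 b) gives

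$$\mathsf E\|\zeta\|_T\le2\kappa_n\sqrt{\beta\log N}=R/160.$$

By Markov's inequality, the set on which $|s|\le20Cq^2$ and $\|\zeta\|_T\le R/8$ has $\nu$-measure at least $0.9$. Covering the range of $s$ by unit balls, we partition this set into at most $N_0$ cells. Each cell has $\|\cdot\|_T$-diameter at most $2+R/4<R/2$.

The cells of $\mu$-measure less than $p$ have total $\mu$-measure at most $e^{-10(q+1)}$. By (5), their total $\nu$-measure is at most $0.1$. Every point of the remaining cells belongs to

$$Q':=\{x\mid\mu(x+Q)\ge p\},$$

so $\nu(Q')\ge0.8$. The set $Q'$ is convex by (L1). By (L2), it contains the mean $z$ of $\nu$. □

## 4 Long steps along the central path

Throughout this section, $B=0$ and $L_*:=\ker A$. An evaluation with $V=I$ returns $\Pi_{L_*}w$ for $m$ vectors $w$ of our choice. We say that these vectors are *probed*. Other choices of $V$ give the same operation in other linear coordinates.

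We work with families of candidates for $L_*$. After each evaluation we discard, without further mention, all candidates that would have produced a different answer. In particular, once the rows of a sketch $\Gamma$ have been probed, $\Gamma\Pi_L$ is the same for all remaining $L$. Every probability estimate refers to a fresh sketch, with all earlier choices held fixed.

If $u\in L$ and $v\in(L')^\perp$ for two different candidates, then $\langle u,v\rangle$ need not vanish. The next result, which is the core of the method, forces these cross terms to be small on average.

**Proposition 4.1.** *Let $\kappa\ge1$ and $0<\delta\le1/2$, and let $J\ge1$ be an integer with $2^J\le12m$. Let $\mathcal V\ni L_*$ be a known family of subspaces, with known vectors $u_L\in L$ and $v_L\in L^\perp$ for each $L\in\mathcal V$. Assume that each of the sets $\{u_L\}$ and $\{v_L\}$*

*i) lies in the ball of radius $\kappa2^{J/2}$ about the origin, and*

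*ii) can be covered by $\exp(\kappa2^i)$ balls of radius $\kappa2^{(J-i)/2}$, for $i=1,\dots,J$.*

*Let $\mathcal P$ be a convex set of finitely supported probability measures on $\mathcal V$ such that*

$$\langle\mathsf E_\pi u_L,\mathsf E_\pi v_L\rangle\le-\tfrac14\qquad\forall\pi\in\mathcal P.$$

*Then $C\kappa^9J^2\log(1/\delta)$ evaluations suffice to find a subfamily of $\mathcal V$ that supports no member of $\mathcal P$ and contains $L_*$ with probability at least $1-\delta$.*

*Proof.* At the cost of doubling the radii, any subset of $\{u_L\}$ or $\{v_L\}$ has a covering as in ii) with centers in that subset. We call the set of centers a *net of level $i$*.

*Step 1: all candidates nearly contain the same vectors.* Fix nets of level $J$ for both sets, and probe a sketch $\Gamma$ of size $C\kappa2^J\log(1/\delta)$. Keep $L$ only if

$$\tfrac12|w|^2\le|\Gamma w|^2\le\tfrac32|w|^2$$

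for all $w=\Pi_L^\perp u$ and $w=\Pi_Lv$, where $u$ and $v$ run through the respective nets. By (6), $L_*$ is kept with probability at least $1-\delta/2$.

Let $L,L'$ be kept, and let $u$ be a net point within $2\kappa$ of $u_L$. Then $|\Pi_L^\perp u|\le2\kappa$. Since $\Gamma\Pi^\perp_L=\Gamma\Pi^\perp_{L'}$, we get $|\Pi_{L'}^\perp u|\le2\sqrt3\,\kappa$. The same argument applies to $v_L$. Thus, for all remaining $L,L'$,

$$|\Pi_{L'}^\perp u_L|\le6\kappa,\qquad|\Pi_{L'}v_L|\le6\kappa. \tag{11}$$

*Step 2: all candidates nearly agree on a net.* For the reduced family, choose nets of levels $1,\dots,J$. Let $u_L^i$ and $v_L^i$ be the net points of level $i$ nearest to $u_L$ and $v_L$, and put $u_L^0:=v_L^0:=0$. The increments $u_L^i-u_L^{i-1}$ and $v_L^i-v_L^{i-1}$ have length at most $5\kappa2^{(J-i)/2}$.

For any two such chains $(u^i)$ and $(v^i)$, and any candidate $L$, telescoping gives

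$$\langle u^J,\Pi_Lv^J\rangle=\sum_{i=1}^J\Big[\langle u^i-u^{i-1},\Pi_Lv^i\rangle-\langle\Pi_L^\perp u^{i-1},v^i-v^{i-1}\rangle+\langle u^{i-1},v^i-v^{i-1}\rangle\Big]. \tag{12}$$

The third term in the bracket does not depend on $L$. We call the pairs of vectors in the first two terms the *test pairs of level $i$* for $L$. To those of level $J$ we add all pairs $(\Pi_L^\perp u,\Pi_L^\perp u')$ and $(\Pi_Lv,\Pi_Lv')$ formed from the respective nets of level $J$. There are at most $4\exp(3\kappa2^i)$ test pairs $(p,q)$ of level $i$. By (11), each satisfies

$$|p||q|\le36\kappa^22^{(J-i)/2}.$$

Put $\eta:=(400\kappa)^{-2}$ and $\tau:=\eta/(4J)$. Probe a new sketch $\Gamma$ of size $M:=C2^J\kappa^5\tau^{-2}\log(1/\delta)$. Keep $L$ only if $|\langle\Gamma p,\Gamma q\rangle-\langle p,q\rangle|\le\tau$ for all of its test pairs. By (6), the probability of losing $L_*$ is at most

$$\sum_{i=1}^J16\exp\Big(3\kappa2^i-\frac{M\tau^22^{i-J}}{8\cdot36^2\kappa^4}\Big)\le\frac\delta2 .$$

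The numbers $\langle\Gamma p,\Gamma q\rangle$ do not depend on the remaining candidate $L$. Hence, by (12), all remaining $L,L'$ satisfy

$$|\langle w,(\Pi_L-\Pi_{L'})w'\rangle|\le\eta \tag{13}$$

whenever $w,w'$ lie in the union of the two nets of level $J$. By bilinearity, (13) extends to the convex hull of this union.

*Step 3: the Euclidean remainder.* Write

$$u_L=a_L+e_L,\qquad v_L=b_L+f_L,\qquad a_L:=u_L^J,\quad b_L:=v_L^J,$$

so that $|e_L|,|f_L|\le2\kappa$. Fix a remaining candidate $L_0$, and define

$$s_L:=(f_L,\ \Pi_{L_0}^\perp a_L,\ \Pi_{L_0}b_L).$$

By (11), $|s_L|^2\le76\kappa^2$.

Let $\pi$ be a finitely supported probability measure on the current family, and denote means under $\pi$ by a bar. Probe $\bar a$, $\bar v$ and $\bar f$. Let $\pi'\in\mathcal P$ be supported on the family that remains, and denote its means by $\bar a',\bar v'$, and so on. We claim that

$$|\bar s-\bar s'|\ge d_0:=1/(200\kappa). \tag{14}$$

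Put $\gamma:=|\bar s-\bar s'|+2\sqrt\eta$. For every remaining $L$, (13) gives

$$|\Pi_L^\perp(\bar a-\bar a')|^2\le|\Pi_{L_0}^\perp(\bar a-\bar a')|^2+4\eta,$$

and similarly for $\Pi_L(\bar b-\bar b')$. Therefore

$$|\bar f-\bar f'|\le\gamma,\qquad|\Pi_L^\perp(\bar a-\bar a')|\le\gamma,\qquad|\Pi_L(\bar v-\bar v')|\le2\gamma. \tag{15}$$

Since $\Pi_Lu_L=u_L$ and $\Pi_{L'}v_{L'}=0$, we have

$$\langle u_L,v_{L'}\rangle=\langle a_L,(\Pi_L-\Pi_{L'})b_{L'}\rangle+\langle e_L,\Pi_Lv_{L'}\rangle+\langle\Pi_{L'}^\perp a_L,f_{L'}\rangle-\langle\Pi_L^\perp a_L,f_{L'}\rangle .$$

We average this identity over independent $L,L'\sim\pi'$ and estimate the four inner products in turn.

1. The first is at most $\eta$ in absolute value, by (13).

2. The vector $h:=\Pi_L\bar v$ is common to all remaining $L$, so it lies in all of them. Thus $\langle h,\bar v'\rangle=0$ and $|h|^2=\langle h,\Pi_L(\bar v-\bar v')\rangle$. By (15), $|h|\le2\gamma$ and $|\Pi_L\bar v'|\le4\gamma$. The average of the second inner product is therefore at most $8\kappa\gamma$ in absolute value.

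3. The vector $k:=\Pi_L^\perp\bar a$ is also common to all remaining $L$, and $|k|\le6\kappa$. By (15), the average of the third inner product is within $2\kappa\gamma$ of $\langle k,\bar f'\rangle$. Hence it is within $8\kappa\gamma$ of $\langle k,\bar f\rangle$.

4. We have $|\Pi_L^\perp a_L|=|\Pi_L^\perp e_L|\le2\kappa$, and $\Pi_L^\perp\bar f$ is common to all remaining $L$. So the average of the fourth inner product is within $2\kappa\gamma$ of $\langle\bar a',\Pi_L^\perp\bar f\rangle=\langle\Pi_L^\perp\bar a',\bar f\rangle$. Hence it is within $4\kappa\gamma$ of $\langle k,\bar f\rangle$.

The two terms $\langle k,\bar f\rangle$ cancel, and we obtain

$$\tfrac14\le|\langle\bar u',\bar v'\rangle|\le\eta+20\kappa\gamma=\eta+\tfrac1{10}+20\kappa|\bar s-\bar s'|.$$

This proves (14).

It remains to choose $\pi$. Let $\mathcal S$ be the set of means of $s_L$ under those members of $\mathcal P$ that are supported on the current family. This set is convex. If it is empty, we are done. Otherwise, let $\ell:=\inf_{\mathcal S}|\cdot|^2$, choose such a member $\pi$ with $|\bar s|^2\le\ell+d_0^2/4$, and probe as above. Every point $\bar s'$ of the new set also lies in the old one, so (14) gives

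$$|\bar s'|^2=2\Big|\frac{\bar s+\bar s'}2\Big|^2+\frac{|\bar s-\bar s'|^2}2-|\bar s|^2\ge\ell+\frac{d_0^2}4 .$$

Since $\ell\le76\kappa^2$, the set $\mathcal S$ becomes empty after $O(\kappa^4)$ repetitions. The two sketches take $O(M/m+1)$ evaluations, which gives the stated total. □

We now combine this with the covering theorem. Fix $\theta$, and write $x_L,y_L$ for $x_L(\theta),y_L(\theta)$. The quality of a guess $(x,y)\in\operatorname{int}K\times\mathbb{R}^n$ is measured by

$$H_L(x,y):=\Delta(x,y_L)+\Delta(x_L,y).$$

This function is convex and has compact sublevel sets. The guess need not be feasible. In what follows, $r_0\in(0,1)$ is a universal constant that is fixed in the proof of Lemma 4.3.

**Proposition 4.2.** *Let $r_0\le r\le6m$ and $0<\delta\le1/2$. Suppose a pair $(x,y)$ with $H_{L_*}(x,y)\le r$ is known. Then $C(\log2n)^C\log(1/\delta)$ evaluations yield a pair $(x^+,y^+)$ that satisfies $H_{L_*}(x^+,y^+)\le r/2$ with probability at least $1-\delta$.*

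*Proof.* Let $\mathcal V$ consist of all subspaces $L$ with $H_L(x,y)\le r$. Put $\hat y:=\nabla F(x)$ and $\hat x:=\nabla\Lambda(y)$. Choose linear coordinates in which $\mu_{\hat y}$ has covariance $I$, transforming dual vectors by the inverse transpose. Let $\Sigma$ be the covariance of $\mu_y$. Let $\mu'$ and $\mu''$ be the isotropic measures obtained from $\mu_y$ and $\mu_{\hat y}$ by the maps $\xi\mapsto\Sigma^{-1/2}(\xi-\hat x)$ and $\xi\mapsto\xi-x$. The inequalities $\Delta(x_L,y)\le r$ and $\Delta(x,y_L)\le r$ say that

$$x_L-\hat x\in\Sigma^{1/2}Z_{\mu'}(r),\qquad y_L-\hat y\in\Theta_{\mu''}(r)\qquad(L\in\mathcal V). \tag{16}$$

By (7), they also say that $D(\mu_{y_L}\|\mu_y)\le r$ and $D(\mu_{\hat y}\|\mu_{y_L})\le r$. Applying Lemma 3.1 twice, for any one $L\in\mathcal V$, we find a subspace of codimension at most $2r$ on which $w^T\Sigma w\le\beta^2|w|^2$. Hence $\Sigma$ has at most $2r$ eigenvalues above $\beta^2$.

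Let $E$ be spanned by the corresponding eigenvectors together with $\hat x$ and $\hat y-\theta$. Probe a basis of $E$, which takes at most $14$ evaluations. The spaces $\Pi_LE\subset L$ and $\Pi_L^\perp E\subset L^\perp$ are now the same for all remaining $L$. Let $P$ be the projection onto the orthogonal complement of their sum. It commutes with each remaining $\Pi_L$ and annihilates $E$. In particular, $P\Sigma^{1/2}$ has norm at most $\beta$. Define

$$u_L:=\frac{Px_L}{\sqrt r}=\frac{P(x_L-\hat x)}{\sqrt r},\qquad v_L:=\frac{P(y_L-\theta)}{\sqrt r}=\frac{P(y_L-\hat y)}{\sqrt r}.$$

By (8), $u_L\in L$ and $v_L\in L^\perp$. The components removed from $x_L$ and $y_{L'}-\theta$ lie in the two common spaces, which are orthogonal. Therefore

$$\langle x_L,y_{L'}-\theta\rangle=r\langle u_L,v_{L'}\rangle. \tag{17}$$

Let $J:=\max\{1,\lceil\log_2r\rceil\}$, so that $r\le2^J\le\min\{12m,2r/r_0\}$. By (9), $Z_{\mu'}(r)\subset2^{J-i}Z_{\mu'}(2^i)$ for $0\le i\le J$, and likewise for $\Theta_{\mu''}$. Hence (16) and Theorem 3.2 show that conditions i) and ii) of Proposition 4.1 hold with a polylogarithmic $\kappa$.

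For a finitely supported probability measure $\pi$ on the remaining family, let $\bar x,\bar y,\bar u,\bar v$ be the means of $x_L,y_L,u_L,v_L$, and put

$$\Phi(\pi):=\min_{x',y'}\mathsf E_\pi H_L(x',y')=\mathsf E_\pi[F(x_L)+\Lambda(y_L)]-F(\bar x)-\Lambda(\bar y).$$

This function is concave, being a minimum of linear functions. We have $F(x_L)+\Lambda(y_L)=\langle x_L,y_L\rangle=\langle x_L,\theta\rangle$. Fenchel's inequality and (17) thus give

$$\Phi(\pi)\le\langle\bar x,\theta-\bar y\rangle=-r\langle\bar u,\bar v\rangle .$$

Consequently, Proposition 4.1 applies to $\mathcal P:=\{\pi\mid\Phi(\pi)\ge r/4\}$. It yields a family $\mathcal V'$ on which $\Phi<r/4$, and which contains $L_*$ with probability at least $1-\delta$. By the minimax theorem, any finitely many of the compact sets $\{H_L\le r/2\}$, $L\in\mathcal V'$, have a common point. Hence all of them do, and we take such a point as $(x^+,y^+)$. □

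From now on, write $x(\theta):=x_{L_*}(\theta)$. Call $\tilde x\in L_*\cap\operatorname{int}K$ *centered for $\theta$* if

$$\langle\nabla F(\tilde x)-\theta,w\rangle\le\tfrac14\|w\|_{\tilde x}\qquad\forall w\in L_*.$$

This is the usual condition on the Newton decrement. It can be checked by one evaluation with $V=\nabla^2F(\tilde x)$. Together with (B2), it implies $\|\tilde x-x(\theta)\|_{\tilde x}\le1/3$, and hence

$$S(\tilde x,x(\theta))\le1/12. \tag{18}$$

**Lemma 4.3** (Long step)**.** *Suppose that $S(x(\theta),x(\theta'))\le m$ and that a point centered for $\theta$ is known. Then a point centered for $\theta'$ can be found with a polylogarithmic expected number of evaluations.*

*Proof.* Let $\tilde x$ be the known point, and put $x:=x(\theta)$ and $x':=x(\theta')$. Let $\tilde y,y,y'$ be the gradients of $F$ at these three points. By (B2) and (18),

$$\|\tilde x-x\|_x,\ \|\tilde y-y\|_x^*\le1,\qquad\|x'-x\|_x,\ \|y'-y\|_x^*\le m+1.$$

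Hence, with $H$ defined for the parameter $\theta'$,

$$H_{L_*}(\tilde x,\tilde y)=\langle x'-\tilde x,y'-\tilde y\rangle\le m+2(m+1)+1\le6m.$$

Apply Proposition 4.2 successively $\lceil\log_2(6m/r_0)\rceil$ times, choosing $\delta$ so that the total failure probability is at most $1/2$. On success we obtain a point $x^+$ with $\Delta(x^+,y')\le r_0$. One more evaluation gives its projection $\tilde x'$ onto $L_*$ in the norm $\|\cdot\|_{x^+}$.

By (B3), $\|x^+-x'\|_{x'}\le C\sqrt{r_0}$. The projection does not increase the distance to $x'$ in the norm $\|\cdot\|_{x^+}$. For small $r_0$, (B3) therefore gives $\|\tilde x'-x'\|_{x'}\le C\sqrt{r_0}$ and $\|\nabla F(\tilde x')-y'\|^*_{\tilde x'}\le C\sqrt{r_0}$, with $C$ independent of $r_0$. We fix $r_0$ so small that $\tilde x'$ is centered for $\theta'$.

Finally, we check whether $\tilde x'$ is centered. If it is not, or if some family of candidates became empty, we start again from $\tilde x$. Every attempt uses polylogarithmically many evaluations, and the expected number of attempts is at most $2$. □

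**Theorem 4.4.** *Let $1\le m\le n$ and $0<\varepsilon\le1/2$. Let $K\subset\mathbb{R}^n$ be a convex body with $0\in\operatorname{int}K$ and $-K\subset\omega K$, and let $c\ne0$. There is a randomized method which, for every matrix $A$ with $n$ columns, returns an $\varepsilon$-solution of (3) after an expected number of at most*

$$C\sqrt{n/m}\,(\log2n)^C\log(\omega/\varepsilon)$$

*evaluations of $\nabla_X\sigma_{\mathcal D(A,0)}$.*

*Proof.* Let $g\in\mathbb{R}^n$ and $t>0$. Implicit differentiation shows that $\frac d{dt}\langle g,x(tg)\rangle$ is the squared dual local norm of the restriction of $g$ to $L_*$. On $L_*$, the functional $tg$ agrees with $\nabla F(x(tg))$. By (B1), the derivative is thus at most $n/t^2$. Consequently, for $t\le t'\le(1+\sqrt{m/n})\,t$,

$$S(x(tg),x(t'g))=(t'-t)\langle g,x(t'g)-x(tg)\rangle\le n\frac{(t'-t)^2}{tt'}\le m. \tag{19}$$

Moreover,

$$S(x(0),x(tg))=t\langle g,x(tg)-x(0)\rangle\le t\operatorname{osc}(g). \tag{20}$$

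The origin is centered for $g_0:=\nabla F(0)$, and $\operatorname{osc}(g_0)\le n(1+\omega)$ by (B1). We move $\theta$ in three stages:

1. through the points $tg_0$, with $t$ decreasing from $1$ to $1/(n(1+\omega))$;
2. to $\theta=0$;
3. through the points $tc$, with $t$ increasing from $1/\operatorname{osc}(c)$ to $2n/(\varepsilon\operatorname{osc}(c))$.

In the first and third stages, consecutive values of $t$ differ by a factor of at most $1+\sqrt{m/n}$. By (19) and (20), Lemma 4.3 applies to every move. In total, $O(\sqrt{n/m}\log(n\omega/\varepsilon))$ moves suffice.

Let $\tilde x$ be the last centered point, and put $x:=x(tc)$ for the last $t$. For every $x'\in K\cap L_*$, (B1), (B2) and (18) give

$$t\langle c,x'-\tilde x\rangle=\langle\nabla F(x),x'-x\rangle+\langle\nabla F(x),x-\tilde x\rangle\le n+\sqrt n\le2n.$$

Hence $\tilde x$ is an $\varepsilon$-solution. □

## 5 Applications

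### 5.1 Minimizing a norm over an affine manifold

For regularizers that are norms, the accuracy can be made relative and no condition number appears.

**Corollary 5.1.** *Let $\|\cdot\|$ be any norm on $\mathbb{R}^n$, and let $1\le m\le n$ and $0<\varepsilon\le1/2$. There is a randomized method which, for all $A$ and $b\in\operatorname{rge}A$, returns a solution of $Au=b$ whose norm is within the factor $1+\varepsilon$ of the minimum. It uses an expected number of at most $C\sqrt{n/m}\,(\log2n)^C\log(1/\varepsilon)$ evaluations of $\nabla_X\sigma_{\mathcal D(A,B)}$, where $B=[b,\dots,b]$.*

*Proof.* Let $u_V$ solve (1) with $x=0$. If $u_V=0$, we are done. Otherwise, put $L:=\operatorname{span}\{u\mid Au=b\}$. Then $L=\ker A+\mathbb{R}u_V$, and this sum is $V$-orthogonal. The minimizer of $\frac12u^TVu-x^Tu$ on $L$ is therefore

$$(u_x-u_V)+\frac{x^Tu_V}{|u_V|_V^2}\,u_V,$$

where $u_x$ solves (1). Thus two evaluations simulate one evaluation for the subspace $L$.

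Let $K$ be the unit ball of the norm, and let $\rho$ be the minimal value. By John's theorem, there is $V\succ0$ with $\|u\|\le|u|_V\le\sqrt n\|u\|$ for all $u$. Put $c:=Vu_V/|u_V|_V^2$. A point $u\in L$ solves $Au=b$ if and only if $\langle c,u\rangle=1$. Hence the maximum of $\langle c,\cdot\rangle$ on $K\cap L$ is $1/\rho$. Also,

$$\operatorname{osc}(c)\le2\sqrt n/|u_V|_V\le2\sqrt n/\rho.$$

Theorem 4.4, with $\omega=1$ and accuracy $\varepsilon/(4\sqrt n)$, gives $x\in K\cap L$ with $\langle c,x\rangle\ge(1-\varepsilon/2)/\rho$. We return $x/\langle c,x\rangle$. □

For basis pursuit, the corollary replaces the interior-point count $\sqrt n$ by $\sqrt{n/m}$, up to logarithms. For the nuclear norm on $k\times k$ matrices under arbitrary linear constraints, we have $n=k^2$, and the bound is $k/\sqrt m$. This improves on the count $\sqrt k$ of the usual semidefinite barrier when $m$ exceeds $k$ by a sufficiently large polylogarithmic factor.

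### 5.2 A separation between randomized and deterministic methods

Randomness enters Section 4 only through the sketches. We now show, by a resisting oracle in the sense of [18], that it cannot be removed in general.

**Theorem 5.2.** *Let $K=[-1,1]^n$, $c=\frac1n(1,\dots,1)^T$ and $\varepsilon=1/10$. A deterministic method that returns an $\varepsilon$-solution of (3) for every $A$ needs, in the worst case, at least*

$$\frac1C\min\left\{\frac{n^{1/3}}{(\log2n)^{2/3}},\ \frac nm\right\}$$

*evaluations.*

*Proof.* Let $T$ be an integer not exceeding this bound, where $C$ is sufficiently large. We answer $T$ evaluations while maintaining orthogonal subspaces $P,N$ and vectors $x\perp N$, $y\perp P$ such that

$$\langle c,x\rangle=\tfrac12,\qquad\|x\|_\infty\le1,\qquad\|y-c\|_1\le\tfrac14. \tag{21}$$

After $t$ evaluations we will have $\dim P\le t$ and $\dim N\le mt$. Every query $(X,V)$ and its answer $Y$ will satisfy $\operatorname{rge}Y\subset P$ and $\operatorname{rge}(X-VY)\subset N$. Initially, $P=N=\{0\}$, $x=\frac12(1,\dots,1)^T$ and $y=c$.

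This suffices. Indeed, the answers are consistent both with $\ker A=P$ and with $\ker A=P+\mathbb{R}x$. Because of the first possibility, the output $\tilde x$ lies in $K\cap P$, so $\langle c,\tilde x\rangle=\langle c-y,\tilde x\rangle\le1/4$. In the second case, the optimal value is at least $1/2$. The error thus exceeds $\varepsilon\operatorname{osc}(c)=1/5$.

Now let $(X,V)$ be the next query, and define

$$\mathcal A:=\big(N+VP+\operatorname{rge}X+\operatorname{span}\{c,y,Vx\}\big)^\perp,\qquad\Pi:=\Pi_{\mathcal A},\qquad\tau:=\operatorname{tr}(\Pi V\Pi).$$

The codimension of $\mathcal A$ is at most $4mT\le n/8$.

*The increment of $y$.* Let $d_i$ be the projection of the $i$th unit vector $\mathbf e_i$ onto $P+\mathbb{R}x$. By Markov's inequality, there is an index $i$ with

$$\Pi_{ii}\ge\tfrac12,\qquad|d_i|^2\le4T/n\le\tfrac1{16},\qquad|\Pi\mathbf e_i|_V^2\le4\tau/n.$$

Put $b:=\pm h(\mathbf e_i-d_i)$ with $h:=1/(12T)$. Choose the sign so that $\pm d_i$ has a nonpositive inner product with the sum of the earlier signed vectors of this kind. These sums then have Euclidean norm at most $2T/\sqrt n$. Hence $\|y+b-c\|_1\le h(T+2T)=1/4$.

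*The increment of $x$.* Put

$$\lambda:=2\log6n,\qquad\sigma:=\frac1{\lambda\sqrt{12T}},\qquad\Psi(x):=\sum_j\cosh\lambda(x_j-\tfrac12).$$

Let $a:=\sigma\Pi g$ with $g$ standard Gaussian. By the Paley–Zygmund inequality, the event $\Omega:=\{|a|_V^2\ge\sigma^2\tau/2\}$ has probability at least $1/12$. Since $\Omega$ is invariant under $a\mapsto-a$,

$$\mathsf E[\Psi(x+a)\mid\Omega]\le\big(1+12(e^{\lambda^2\sigma^2/2}-1)\big)\Psi(x)\le(1+1/T)\Psi(x).$$

Fix an outcome $a$ in $\Omega$ with $\Psi(x+a)\le(1+1/T)\Psi(x)$. Then $\Psi$ never exceeds $3n$, so $\|x+a\|_\infty\le1$. Thus $x+a$ and $y+b$ satisfy (21).

*The answer.* The ellipsoid $\{s\in\mathcal A\mid|s|_V=|a|_V/2\}$ is connected. At its two points on the line through $\Pi\mathbf e_i$, the function $\langle s,b\rangle$ has opposite signs and absolute value at least

$$\frac{\sigma\sqrt{\tau/2}}2\cdot\frac h4\cdot\sqrt{\frac n{4\tau}}=\frac{\sigma h\sqrt n}{16\sqrt2}\ge\frac54,$$

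by the choice of $T$. By (21), both $|\langle x,y\rangle|$ and $|\langle x+a,y+b\rangle|$ are at most $5/4$. Hence some point $s$ of the ellipsoid satisfies

$$\langle s,b\rangle=\tfrac12\big(\langle x,y\rangle+\langle x+a,y+b\rangle\big)=\langle x,y\rangle+\tfrac12\langle a,b\rangle.$$

Put $w:=a/2+s\in\mathcal A$ and $p:=x+a-w$. Then

$$p\perp N,\qquad\langle p,y+b\rangle=0,\qquad\langle w,Vp\rangle=|a|_V^2/4-|s|_V^2=0.$$

We return the answer $Y$ that corresponds to the kernel $P':=P+\mathbb{R}p$, and we set $N':=N+\operatorname{rge}(X-VY)$. Then $N'\perp P'$ and $y+b\perp P'$. Moreover, $w$ is orthogonal to $N$, $\operatorname{rge}X$ and $VP'$, and hence to $N'$. So $x+a=p+w\perp N'$, and all the required properties are preserved. □

For $m=n^\alpha$ with $1/3<\alpha<1$, this lower bound exceeds (4) by a power of $n$. For example, with $m=n^{2/3}$, deterministic methods need $n^{1/3}$ evaluations for this linear program, whereas $n^{1/6}$ suffice with randomization, both up to logarithms.

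## 6 Final Remarks

The $m$ columns of the matrix support functional allow a randomized method to take steps along the central path that are $\sqrt m$ times longer than the classical ones, at a polylogarithmic cost per step. This holds for every convex body, because the covering theorem holds for every compactly supported log-concave measure. Up to logarithms, the method uses $\sqrt{nm}$ columns in total. For $m\ll n$, this is far fewer than are needed to determine a general subspace.

Two questions remain open. First, the method searches through exponentially large nets and uses the entropic barrier, so it does not run in polynomial time. We do not know whether (4) can be attained with polynomial work between evaluations, even for linear programs. Second, Theorem 5.2 concerns deterministic methods only. We have not shown that $\sqrt{n/m}$ is optimal among randomized methods.
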